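# Estimating the Bayes Optimal Fairness-Accuracy Tradeoff with Fewer Soft Labels than Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error of a $K$-class problem can be estimated from a number of soft labels that does not depend on $K$. A fairness constraint couples the classes, and plug-in estimation of the fair Bayes error then needs order $K$ soft labels. We show that the optimal number, for every fixed small accuracy $\epsilon$, is $\Theta(K/\log K)$. One instance-free estimator recovers the whole fairness-accuracy tradeoff from $\exp(\tilde O(\epsilon^{-3}))K/\log K$ soft labels. It needs no distributional assumption for demographic parity, and only comparable class frequencies across groups for equal opportunity. This follows from a general theorem: the optimal value of every sparse stochastic convex-concave program in $K$ blocks of variables can be estimated from $O_\epsilon(K/\log K)$ samples. We also prove that an exponential dependence on the accuracy is necessary. Under demographic parity with three groups, $\exp(\Omega(\epsilon^{-1/4}))K/\log K$ soft labels are needed for large $K$. With $K$ soft labels per group, the best possible accuracy is therefore $(\log\log K)^{-\Theta(1)}$.

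## 1 Introduction

The Bayes error is the smallest error that any classifier can achieve on a distribution. Let an observation consist of features $X$, a label $Y\in[K]$ and a sensitive attribute $A\in[G]$. Its soft label $\eta$ is the vector of posterior probabilities $\eta_k=\Pr(Y=k\mid X,A)$. The Bayes error equals $1-\mathbb E\max_k\eta_k$. An average of $O(\epsilon^{-2})$ soft labels estimates it to accuracy $\epsilon$, without features and for any $K$ [1, 2].

Under a fairness constraint, the corresponding limit is a curve: the least error at each level of unfairness. Sharma et al. [3] estimate points on this curve from soft labels, for two classes and two groups. They first estimate the thresholds of the optimal fair classifier and then evaluate it. With $K$ classes, that classifier has a correction for every class. The corrections depend on each other, because one soft label can spread over several classes. Learning a nearly optimal fair classifier takes $\Omega(K)$ soft labels (Proposition 3.5).

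We ask whether the tradeoff can be estimated from a sample so small that most classes are not the likely label of any sampled instance. It can, and we determine the cost.

- **Upper bound.** For demographic parity and equal opportunity, $\exp(\tilde O(\epsilon^{-3}))K/\log K$ soft labels give the entire curve to accuracy $\epsilon$ (Theorem 4.4).
- **The order $K/\log K$ is optimal** for both metrics, already with two groups (Theorem 5.1).
- **An exponential factor is necessary.** For demographic parity with at least three groups, the factor cannot be smaller than $\exp(\Omega(\epsilon^{-1/4}))$ (Theorem 5.2).

The upper bound has three steps. A soft label has few large entries, so the tradeoff reduces to convex-concave programs in which each sample involves few classes (Lemma 3.4). A constant number of samples would give the value of such a program, if we could request a sample that involves a chosen class (Lemma 4.2). Finally, signed weights let us simulate these requests from $O(K/\log K)$ ordinary samples, even though most requests fail (Theorem 4.1). The last two steps apply to any sparse program (Theorem 4.3).

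**Related Work:** Instance-free estimation of the unconstrained Bayes error is studied in [1, 2, 4]. Optimal fair multi-class classifiers are characterized and learned in [5, 6, 7]. In particular, Xian, Yin and Zhao [5] express the fair Bayes error under demographic parity as a Wasserstein barycenter problem.

With deterministic labels and two groups, that value is a multiple of a total variation distance. Its estimation takes $\Theta(K/\log K)$ samples [8], and $K$ samples give accuracy of order $(\log K)^{-1/2}$ [9]. So the demographic parity half of Theorem 5.1 is essentially known. Those estimators rely on the target being a sum of one term per class, which fails for general soft labels. We know of no earlier $o(K)$-sample estimator in the general case. Kong and Valiant [10] separate estimating from attaining the best performance in linear models.

Our weights are a variant of the smoothed Good–Toulmin weights of Orlitsky, Suresh and Wu [11]. Unrolling a distributed algorithm into local queries is due to Parnas and Ron [12]. Local graph algorithms are simulated from random edges in [13, 14], using about as many samples as there are edges. The ingredients of the lower bounds are credited in Section 5.

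## 2 Notations and Assumptions

The number of groups $G\ge2$ is fixed and $K\ge 2$ grows. Let $\pi_a=\Pr(A=a)$, and write $\mathbb E_a$ for expectation given $A=a$. Let $q_{ka}=\mathbb E_a\eta_k=\Pr(Y=k\mid A=a)$.

A classifier is randomized and group-aware. It outputs a probability vector $g$ on $[K]$, and its risk is
$$R(g)=1-\sum_a\pi_a\,\mathbb E_a\langle\eta,g\rangle .$$
All quantities below are unchanged if $g$ is replaced by $\mathbb E[g\mid\eta,A]$, so we treat $g$ as a function of $(\eta,a)$.

The estimator knows $\pi$ and receives $n$ i.i.d. clean soft labels from each group. Unknown $\pi$ can be estimated from $O(G/\epsilon^2)$ group labels, since changing $\pi$ by $\epsilon$ in total variation (TV) changes every risk by at most $\epsilon$. We assume no density, continuity or margin condition.

**Assumption 2.1** (for equal opportunity only). There is a known $\rho\ge1$ with $q_{ka}\le\rho\,q_{kb}$ for all $k,a,b$.

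Constants $c,C>0$ may depend on $G$ and $\rho$, and may change between occurrences. All proofs are in the Appendix.

## 3 Bayes Optimal Fair Classifiers with Many Classes

**Definition 3.1.** Let $\theta_{ka}(g)=\mathbb E_a[\eta_kg_k]/q_{ka}$ be the true positive rate of class $k$ in group $a$. The disparities for demographic parity (DP) and equal opportunity (EOP) are
$$\Delta_{\rm DP}(g)=\max_{a,b}\mathrm{TV}(\mathbb E_ag,\mathbb E_bg),\qquad \Delta_{\rm EOP}(g)=\max_{k,a,b}|\theta_{ka}(g)-\theta_{kb}(g)|.$$
EOP is imposed on every class of positive probability. The *tradeoff* is $F(\delta)=\inf\{R(g):\Delta(g)\le\delta\}$ for $\delta\in[0,1]$. We write $n^*(K,\epsilon)$ for the least $n$ at which some estimator satisfies
$$\Pr\Big(\sup_\delta|\hat F(\delta)-F(\delta)|\le\epsilon\Big)\ge 3/4$$
for all distributions (subject to Assumption 2.1 for EOP).

Our lower bounds concern $F(0)$ alone, so they do not depend on the norms chosen here.

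**Definition 3.2.** An *$(s,L)$-sparse program* consists of an unknown law of a sample $z$ and the following known objects:

1. A product $\mathcal B=U\times V$ of compact convex Euclidean sets, of diameter at most $L$.
2. *Slots* $k_1(z),\dots,k_s(z)\in[K]$, with repetitions allowed.
3. An $L$-Lipschitz function $f_z:\mathcal B^s\to[-L,L]$, convex in the $U$-components and concave in the $V$-components.
4. A measurable vector field $\xi_z$ on $\mathcal B^s$ of norm at most $L$. Its $U$-part is a subgradient of $f_z$, and its $V$-part is a subgradient of $-f_z$.

For $x=(u,v)\in\mathcal B^K$, write $x[z]=(x_{k_1(z)},\dots,x_{k_s(z)})$. The *value* of the program is
$$\mathrm{Val}=\min_{u\in U^K}\max_{v\in V^K}\mathbb E f_z(x[z]).$$

The minimum and maximum can be exchanged by the minimax theorem. Taking $V$ to be a point gives a convex program.

**Lemma 3.3** (Dual forms).

1. For DP,
$$1-F(\delta)=\min_{\omega,\psi}\ \delta\|\omega\|_1+\sum_a\mathbb E_a\max_k(\pi_a\eta_k+\phi_{ka}),\qquad \phi_{ka}=\sum_b(\psi_{kba}-\psi_{kab}).$$
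Here $0\le\psi_{kab}\le\omega_{ab}\le1$, and the minimum is attained with $\|\omega\|_1\le1$.

2. For EOP,
$$1-F(\delta)=\max_{t}\min_{\lambda}\sum_a\mathbb E_a\Big[\max_k\lambda_{ka}\eta_k+\sum_k\eta_k\big((\pi_a-\lambda_{ka})t_k+\delta(\pi_a-\lambda_{ka})_+\big)\Big].$$
Here $t_k\in[0,1]$ and $\lambda_{ka}\in[0,\pi_a+\rho]$.

Keeping the $s$ largest entries of each soft label makes these programs sparse.

**Lemma 3.4.** For either metric and every integer $s\ge2$, there are at most $s^C$ sparse programs with the following properties. Each has at most $s+1$ slots and $L\le C$. A sample for any of them can be generated from one soft label. Estimates of their values to accuracy $1/s$ determine $F$ uniformly to accuracy $C/s$.

These values must be estimated without learning an optimal classifier, for the following reason.

**Proposition 3.5.** Consider DP with two equally likely groups, $K$ even and $n\le K/4$.

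1. There is a distribution on which the fair Bayes error of the empirical distribution has bias at least $3/8$ for $F(0)$.
2. For every learning rule $\hat g$, there is a distribution on which $F(0)$ equals the Bayes error and $\mathbb E[\Delta_{\rm DP}(\hat g)+4(R(\hat g)-F(0))]\ge1/4$.

## 4 Estimating the Tradeoff Using Soft Labels

### 4.1 Simulating Conditional Samples

Let $z\sim\mu$ have slots $k_1(z),\dots,k_s(z)$, each with the same law $p$ on $[K]$. A *query at $k$* returns a fresh draw from $\mu^k=\mu(\cdot\mid k_1=k)$.

A *tree statistic with $Q\ge1$ queries* specifies a parent $\mathrm{pa}(i)<i$ and a slot $j(i)$ for each $i\in[Q]$, together with a bounded function $H$. Draw a root $Z_0\sim\mu$. For $i=1,\dots,Q$, let $Z_i$ be the answer to a query at $\kappa_i=k_{j(i)}(Z_{\mathrm{pa}(i)})$. The target is $\Psi=\mathbb EH(Z_0,\dots,Z_Q)$. By induction, $Z_i\sim\mu$ and $\kappa_i\sim p$ for every $i$.

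To estimate $\Psi$ from ordinary samples, set
$$\beta=\frac{\log K}{4Q},\qquad w(N)=1-\frac{2\,N!\,(-4\beta)^N}{(2N+2)!}.$$
Note that $w(0)=0$. Draw $n$ roots, and independent batches $D_1,\dots,D_Q$, each of $\mathrm{Poisson}(n)$ samples. Let $N_{ik}$ count the points of $D_i$ with $k_1=k$.

From each root, answer query $i$ with a uniformly chosen point of $D_i$ that has $k_1=\kappa_i$. All roots use the same batches, but their uniform choices are independent. If no such point exists, the root scores $0$. If all queries are answered, it scores
$$H(Z_0,\dots,Z_Q)\prod_{i=1}^Qw(N_{i\kappa_i}).$$
Let $\hat\Psi$ be the average of the $n$ scores.

**Theorem 4.1** (Simulation). If $|H|\le1$, the following hold for every $\mu$.

1. Bias: $|\mathbb E\hat\Psi-\Psi|\le 4Q^2K/(n\log K)$.
2. Variance: $\mathrm{Var}\,\hat\Psi\le 6Q\sqrt K/n$.
3. Sample complexity: for $\epsilon,\alpha\in(0,1)$, a total of $O\big(Q^3\epsilon^{-2}\log(2/\alpha)\,K/\log K\big)$ samples suffices to estimate $\Psi$ within $\epsilon$ with probability $1-\alpha$.

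### 4.2 Estimating the Value of a Sparse Program

Given a sparse program, attach a uniform index $J\in[s]$ to each sample and list its slots cyclically from $J$. All slots then have the same law $p$. A query at $k$ returns $(z,J)$ conditioned on $k_J(z)=k$.

Fix an integer $T\ge2$ and a point $x^\circ\in\mathcal B$. Put $\gamma=\sqrt{s/T}$ and $M=s^2T^2$. The following procedure imitates block $k$ of projected gradient descent-ascent. Every recursive call makes fresh queries.

> **Iterate$(k,t)$**
> 1. If $t=0$, return $x^\circ$. Otherwise set $x\leftarrow\mathrm{Iterate}(k,t-1)$.
> 2. Repeat $M$ times: obtain $(z,J)$ by a query at $k$, set $x'_j\leftarrow\mathrm{Iterate}(k_j(z),t-1)$ for each $j\in[s]$, and record block $J$ of $\xi_z(x')$.
> 3. Return the projection onto $\mathcal B$ of $x-\gamma\cdot(\text{average of the records})$.

For a root $z$, let $x^t\in\mathcal B^s$ have blocks $\mathrm{Iterate}(k_j(z),t)$, and put $H=\frac1T\sum_{t=0}^{T-1}f_z(x^t)$.

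**Lemma 4.2.** $H$ is a tree statistic with at most $(1+s^3T^2)^T$ queries, and $|\mathbb EH-\mathrm{Val}|\le3L^2\sqrt{s/T}$.

**Theorem 4.3** (Sparse programs). Let $L\ge1$, let $\epsilon,\alpha\in(0,1)$, and put $T=\lceil36sL^4/\epsilon^2\rceil$. The value of every $(s,L)$-sparse program can be estimated within $\epsilon$, with probability $1-\alpha$, from
$$\exp(CT\log T)\,\log(2/\alpha)\,\frac K{\log K}$$
samples.

### 4.3 Tradeoff Estimation

Applying Theorem 4.3 to each program of Lemma 3.4 gives our estimate of the curve.

**Theorem 4.4.** For DP, and for EOP under Assumption 2.1, all $K\ge2$ and $\epsilon\in(0,1)$ satisfy
$$n^*(K,\epsilon)\le\exp\!\big(C\epsilon^{-3}\log(2/\epsilon)\big)\,\frac K{\log K}.$$

## 5 Lower Bounds

**Theorem 5.1.** Let $G\ge2$. For both metrics there are $\epsilon_0,c>0$ such that $n^*(K,\epsilon_0)\ge cK/\log K$ for all large $K$. For EOP this holds even with $\rho=1$.

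Hence $n^*(K,\epsilon)=\Theta_\epsilon(K/\log K)$ for each $\epsilon\le\epsilon_0$. For total variation distance, the factor in front of $K/\log K$ is polynomial in $1/\epsilon$. For the fair Bayes error it is not.

**Theorem 5.2.** For DP with $G\ge3$, there are $\epsilon_0,c,K_0>0$ such that all $\epsilon\le\epsilon_0$ and $K\ge K_0$ satisfy
$$n^*(K,\epsilon)>\min\Big\{K,\ \exp(c\,\epsilon^{-1/4})\frac K{\log K}\Big\}.$$

Substituting $n=K$ in Theorems 4.4 and 5.2 gives the following.

**Corollary 5.3.** For DP with $G\ge3$ and large $K$, the best accuracy $\epsilon^*$ attainable from $K$ soft labels per group satisfies
$$c\,(\log\log K)^{-4}\le\epsilon^*\le(\log\log K)^{-1/4}.$$

The proof of Theorem 5.2 makes the parity constraints compute a fast Hadamard transform of depth $d$. We construct two laws of sign vectors that agree on every set of $2^{\Omega(d)}$ coordinates, but whose transforms have different $\ell_1$ norms. This changes the fair Bayes error by order $d^{-4}$. Each sign is then hidden in the frequency of a rare soft label.

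The sign vectors use Zhandry's small-range distributions [15]. The hiding uses moment matching as in [8, 16], with weights adapted from Špalek's dual polynomial for OR [17]. The encoding by three groups uses the ring gadget for three-dimensional matching [18].

## 6 Conclusion

At fixed accuracy, the Bayes error takes $O(1)$ soft labels and the fairness-accuracy tradeoff takes $\Theta(K/\log K)$. Under DP, a classifier that attains the tradeoff takes $\Omega(K)$. So the limit can be measured before it can be reached.

These are statements about statistical limits. The constant in our estimator is too large for practical use, and Theorem 5.2 shows that no estimator has a polynomial one in general. The exponents $1/4$ and $3$ do not match. It also remains open whether a polynomial dependence on $1/\epsilon$ is possible for two groups, or for EOP.

## Appendix A: Helper Results

**Lemma A.1.** Let $A\ge8$ and let $\ell\ge2$ be an integer. Take the numbers $2A$ and $Aj^2$ for $1\le j\le\ell$. Multiply each by an arbitrary factor in $[1,1+\varsigma]$, where $\varsigma=1/(8(\ell+1)^2)$, and call the resulting set $\mathcal N$. There are laws $\nu_0$ on $\{0\}\cup\mathcal N$ and $\nu_1$ on $\{1\}\cup\mathcal N$ such that:

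1. Their first $\ell$ moments agree, and their common mean is at most $C$.
2. $\nu_0(\{0\})\ge1-C/A$ and $\nu_1(\{1\})\ge1-C/A$.

Here $C$ is absolute.

*Proof.* On the nodes $\{0,1\}\cup\mathcal N$, the divided-difference weights $\prod_{y\ne x}(x-y)^{-1}$ annihilate all polynomials of degree at most $\ell$. The weights at $0$ and $1$ have opposite signs. Rescale so that the weight at $0$ is $1$. The absolute weight at $x\neq0$ is then $a_x=\prod_{y\ne0,x}y/|x-y|$.

First suppose that all the factors equal $1$. Then
$$a_{Aj^2}=\frac{2\,\ell!^2}{(\ell-j)!\,(\ell+j)!}\cdot\frac1{Aj^2-1}\cdot\frac2{|j^2-2|}\le\frac{16}{Aj^4},$$
$$a_{2A}\le\frac1A\prod_{j\ge2}\Big(1-\frac2{j^2}\Big)^{-1}\le\frac CA .$$
Any two of these unperturbed nodes $0<x<y$ satisfy $y-x\ge y/(\ell+1)$. The perturbation therefore multiplies each of the $\ell+1$ factors of $a_x$ by at most $(1+\varsigma)/(1-\varsigma(\ell+1))$, and $a_x$ by at most $2$.

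Thus $\sum_{x\in\mathcal N}a_x\le C/A$ and $\sum_{x\in\mathcal N}xa_x\le C$. The positive and negative parts of the weights have equal mass, which is at least $1$. Normalize them to obtain $\nu_0$ and $\nu_1$. ∎

**Lemma A.2.** Take all factors equal to $1$ in Lemma A.1, and let $0\le t\le1/(11A\ell)$. The mixtures of $\mathrm{Poisson}(t\Lambda)$ under $\Lambda\sim\nu_0$ and $\Lambda\sim\nu_1$ are within $2^{-\ell}$ in TV.

*Proof.* We have $t\Lambda\le\ell/11$. Expand each Poisson probability in powers of $t\Lambda$. Terms of degree at most $\ell$ cancel. Summed over all outcomes, the absolute coefficients of degree $j$ total $2^j/j!$. So the distance is at most $\sum_{j>\ell}(2\ell/11)^j/j!\le\sum_{j>\ell}(2e/11)^j\le2^{-\ell}$. ∎

For the lower bounds we specify, in each group, a finite measure on soft labels of total mass at least $1/2$. The associated instance normalizes these measures, takes $\pi$ uniform, and sets $X=\eta$. The associated *Poisson data* are independent Poisson processes whose intensities are $n'$ times the unnormalized measures. Here $n'=Cn$, with $C$ chosen so that $G\Pr(\mathrm{Poisson}(n'/2)<n)\le0.05$ for all $n\ge1$.

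**Lemma A.3.** Suppose that two priors on such measures give Poisson data within $0.1$ in TV. Suppose also that, for some $f$, we have $F(0)\le f$ under one prior and $F(0)\ge f+3\epsilon$ under the other, each with probability at least $0.95$. Then $n^*(K,\epsilon)>n$.

*Proof.* With probability at least $0.95$, the Poisson data supply $n$ i.i.d. soft labels from each group. An estimator would then give a test with error at most $0.25+0.05+0.05$ under each prior. But the two errors of any test sum to at least $0.9$. ∎

## Appendix B: Proofs for Section 3

### Proof of Lemma 3.3

**(1) DP.** Write $r_a=\mathbb E_ag$ and $\Delta=\Delta_{\rm DP}(g)$. If $\Delta>\delta$, put $r_a'=r_1+(\delta/\Delta)(r_a-r_1)$. These laws are pairwise within $\delta$ in TV, and $\mathrm{TV}(r_a,r_a')\le\Delta-\delta$. Relabeling predictions through maximal couplings makes $g$ $\delta$-fair and adds at most $\Delta-\delta$ to its risk. Hence
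$$F(\delta)=\inf_g\big[R(g)+(\Delta_{\rm DP}(g)-\delta)_+\big].$$
The penalty is the maximum of $\sum_{k,a,b}\psi_{kab}(r_{ak}-r_{bk})-\delta\|\omega\|_1$ over $0\le\psi_{kab}\le\omega_{ab}$ with $\|\omega\|_1\le1$. This set is compact and convex. The attainable vectors $(R(g),r_1,\dots,r_G)$ form a convex set. Exchanging the optimizations and optimizing $g$ pointwise gives the formula with $\|\omega\|_1\le1$.

For every other $\omega\ge0$, the dual expression still bounds the accuracy of each $\delta$-fair classifier from above. Allowing these $\omega$ does not change the minimum.

**(2) EOP.** Here $k$ ranges over the classes of positive probability. Define
$$\Phi(g,t)=\sum_{k,a}q_{ka}\big[\pi_a\min(\theta_{ka},t_k+\delta)-\rho(t_k-\theta_{ka})_+\big].$$
We claim that $\sup\Phi=1-F(\delta)$. If $g$ is $\delta$-fair, then $t_k=\min_a\theta_{ka}$ gives $\Phi=1-R(g)$.

Conversely, fix $(g,t)$. Let $t'_k=\min(t_k,\min_a\theta_{ka})$ and $\theta'_{ka}=\min(\theta_{ka},t'_k+\delta)$. Then $\theta'_{ka}\in[t'_k,t'_k+\delta]$. Assumption 2.1 gives
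$$(t_k-t_k')\sum_a\pi_aq_{ka}\le\rho\sum_aq_{ka}(t_k-\theta_{ka})_+ ,$$
so $\sum_{k,a}\pi_aq_{ka}\theta'_{ka}\ge\Phi(g,t)$. It remains to find a $\delta$-fair classifier whose rates are at least $\theta'$. Put $\bar\theta_k=\max_a\theta'_{ka}$. A constant classifier has rates equal to its probability vector. If $\sum_k\bar\theta_k\le1$, use one constant classifier that dominates $\bar\theta$ in all groups. Otherwise treat each group $a$ as follows.

- If $\sum_k\theta'_{ka}<1$, use a constant classifier lying coordinatewise between $\theta'_{\cdot a}$ and $\bar\theta$.
- If $\sum_k\theta'_{ka}\ge1$, put $r_k=\theta'_{ka}/\sum_j\theta'_{ja}$. For $\alpha_k\in[0,1]$, consider the classifier $\alpha_kg_k+r_k(1-\sum_j\alpha_jg_j)$. Its rates are $\alpha_k\theta_{ka}+r_kb_k(\alpha)$, where $b_k$ is continuous with values in $[0,1]$. Since $r_k\le\theta'_{ka}\le\theta_{ka}$, the map $\alpha_k\mapsto(\theta'_{ka}-r_kb_k(\alpha))/\theta_{ka}$ sends the cube to itself. (Use $0$ when $\theta_{ka}=0$.) At a Brouwer fixed point, the rates equal $\theta'_{ka}$.

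In both cases the rates lie in $[\theta'_{ka},\bar\theta_k]\subseteq[t'_k,t'_k+\delta]$. This proves the claim.

Finally, checking the ranges $\theta<t$, $t\le\theta\le t+\delta$ and $\theta>t+\delta$ shows that
$$\pi\min(\theta,t+\delta)-\rho(t-\theta)_+=\min_{0\le\lambda\le\pi+\rho}\big[\lambda\theta+(\pi-\lambda)t+\delta(\pi-\lambda)_+\big].$$
For fixed $t$, exchange $\sup_g$ with $\min_\lambda$ and optimize $g$ pointwise. ∎

### Proof of Lemma 3.4

Let $S(\eta)$ list the $s$ largest coordinates of $\eta$, with repetitions if $K<s$. Every other coordinate is at most $1/s$.

**DP.** For $\omega\in[0,1]^{G\times G}$ and $\tau\in[-1,1]^G$, define
$$\mathrm{Val}(\omega,\tau)=\min_\psi\sum_a\mathbb E_a\max\Big\{\tau_a,\ \max_{k\in S(\eta)}(\pi_a\eta_k+\phi_{ka})\Big\},$$
subject to $0\le\psi_{kab}\le\omega_{ab}$ and $\phi_{ka}\le\tau_a$. Discard the pairs $(\omega,\tau)$ for which this is infeasible. The constraints put each block $(\psi_{kab})_{a,b}$ in the same compact convex set. With $z=(a,\eta)$ and $a$ uniform, this is an $(s,C)$-sparse program.

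For feasible $\psi$, the new integrand is at least the one in Lemma 3.3 minus $\pi_a/s$. In the other direction, take an optimizer in Lemma 3.3 with $\|\omega\|_1\le1$, and set $\tau_a=\max_k\phi_{ka}\in[-1,1]$. The new integrand is then at most the old one. Rounding $\omega$ and $\tau$ up to multiples of $1/s$ preserves feasibility and costs at most $(G^2+G)/s$. Therefore, for all $\delta$,
$$\Big|1-F(\delta)-\min_{(\omega,\tau)\text{ on the grid}}\big[\delta\|\omega\|_1+\mathrm{Val}(\omega,\tau)\big]\Big|\le\frac{G^2+G}s .$$
The grid has at most $(2s+1)^{G^2+G}$ points.

**EOP.** Restrict $\max_k\lambda_{ka}\eta_k$ to $k\in S(\eta)$. This changes the value by at most $G(1+\rho)/s$. The remaining sum over $k$ is an expectation over a label $y$ drawn from $\eta$. With $z=(a,\eta,y)$ and slots $S(\eta),y$, we obtain an $(s+1,C)$-sparse program, convex in $\lambda$ and affine in $t$. Lemma 3.3 shows that $F$ is $1$-Lipschitz, so it suffices to use $\delta\in\{0,1/s,\dots,1\}$. ∎

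### Proof of Proposition 3.5

With deterministic labels, maximal coupling gives $F(0)=\min_r\sum_a\pi_a\mathrm{TV}(q_{\cdot a},r)$.

(1) Let the labels be deterministic and uniform in both groups, so $F(0)=0$. The plug-in value is half the TV distance between the empirical label laws. The expected empirical mass of group 2 on classes seen in group 1 is at most $n/K$. So the expected plug-in value is at least $(1-n/K)/2\ge3/8$.

(2) Split the classes into pairs, and let $\Gamma$ contain an independent uniform member of each pair. Every individual receives a uniform pair. In group 1 the label is deterministically the member in $\Gamma$. In group 2 the soft label is $(1/2,1/2)$ on the pair. Both $F(0)$ and the Bayes error equal $1/4$.

Let $e_1$ be the error of $\hat g$ in group 1. Let $e_2$ be the probability that it predicts outside the pair in group 2. Then $R(\hat g)-1/4=e_1/2+e_2/4$. Group 1 is predicted in $\Gamma$ with probability at least $1-e_1$. The sample says nothing about $\Gamma$ on at least half the pairs. So group 2 is predicted in $\Gamma$ with expected probability at most $3/4+\mathbb Ee_2$. Hence $\mathbb E[\Delta_{\rm DP}(\hat g)+e_1+e_2]\ge1/4$, and some fixed $\Gamma$ satisfies the same bound. ∎

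## Appendix C: Proofs for Section 4

### Proof of Theorem 4.1

Since $(2N+1)\binom{2N}N\ge4^N$, we have $|1-w(N)|\le\beta^N/(N+1)!$. Together with $w(0)=0$, this gives
$$|w(N)|\le e^\beta,\qquad|1-w(N)|\le\frac{e^\beta}{N+1}.\tag{1}$$
For $N\sim\mathrm{Poisson}(\lambda)$, the cosine series gives
$$1-\mathbb Ew(N)=e^{-\lambda}\sum_{j\ge0}\frac{2(-4\beta\lambda)^j}{(2j+2)!}=e^{-\lambda}\,\frac{\sin^2\sqrt{\beta\lambda}}{\beta\lambda}.$$
Ignore the classes with $p_k=0$, and put $m_k=\mathbb Ew(N_{ik})$. Then
$$0\le m_k\le1,\qquad1-m_k\le\frac1{\beta np_k}.\tag{2}$$

**(1) Bias.** Batch $D_i$ is independent of all earlier steps. Given $N_{ik}\ge1$, the chosen point has law $\mu^k$. Hence $\mathbb E\hat\Psi=\mathbb E[H\prod_im_{\kappa_i}]$, where the right side refers to the tree with exact queries. By (2) and $\kappa_i\sim p$,
$$|\mathbb E\hat\Psi-\Psi|\le\sum_i\mathbb E(1-m_{\kappa_i})\le\frac{QK}{\beta n}=\frac{4Q^2K}{n\log K}.$$

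**(2) Variance.** Let $W,W'$ be the scores of two distinct roots. Suppose that at step $i$ they query $k,k'$ and receive $Z,Z'$. Define the signed measures
$$\mathsf M_{kk'}=\mathbb E\big[w(N_{ik})w(N_{ik'})\,\mathbb I((Z,Z')\in\cdot)\big],\qquad \mathsf M^\circ_{kk'}=m_km_{k'}\,\mu^k\otimes\mu^{k'}.$$
Then $\mathbb E[WW']$ is the integral of $H\otimes H$ against $\mu\otimes\mu$ followed by $Q$ kernels $\mathsf M$. Likewise, $(\mathbb EW)^2$ is the same integral with kernels $\mathsf M^\circ$.

For $k\ne k'$, Poisson independence gives $\mathsf M_{kk'}=\mathsf M_{kk'}^\circ$. For $k=k'$, write $N=N_{ik}$. The roots choose the same point with probability $1/N$, and otherwise receive independent draws from $\mu^k$. In total mass norm, (1) gives
$$\|\mathsf M_{kk}-\mathsf M^\circ_{kk}\|\le\mathrm{Var}\,w(N)+2\,\mathbb E\Big[\frac{w(N)^2}N;\,N\ge1\Big]\le5e^{2\beta}\,\mathbb E\frac1{N+1}\le\frac{5e^{2\beta}}{np_k}.$$

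Telescope the difference of the two integrals. Term $i$ uses $\mathsf M^\circ$ before step $i$, the difference $\mathsf M-\mathsf M^\circ$ at step $i$, and $\mathsf M$ afterwards. By (2), the measure before step $i$ is nonnegative and dominated by the law of two independent exact trees. It therefore gives mass at most $p_k^2$ to the event that both roots query $k$. Each later kernel has norm at most $e^{2\beta}$. So the absolute value of term $i$ is at most
$$e^{2\beta(Q-i)}\sum_kp_k^2\,\frac{5e^{2\beta}}{np_k}\le\frac{5e^{2\beta Q}}n=\frac{5\sqrt K}n.$$
Thus $|\mathrm{Cov}(W,W')|\le5Q\sqrt K/n$. Also $W^2\le\sqrt K$, so $\mathrm{Var}\,\hat\Psi\le(5Q+1)\sqrt K/n$.

**(3) Sample complexity.** Take $n=\lceil CQ^2K/(\epsilon^2\log K)\rceil$. Since $\log K\le\sqrt K$, Chebyshev's inequality gives accuracy $\epsilon$ with probability $0.99$. By Markov's inequality, the batches exceed $100Qn$ samples with probability at most $0.01$; in that case output $0$. Take the median of $O(\log(2/\alpha))$ independent runs. ∎

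### Proof of Lemma 4.2

Every query is made at a prescribed slot of an earlier sample, so $H$ is a tree statistic. If $\mathrm{Iterate}(k,t)$ makes $Q_t$ queries, then $Q_0=0$ and $Q_t=Q_{t-1}+M(1+sQ_{t-1})$. Hence $1+sQ_t=(1+sM)^t$, and the total is $s\sum_{t<T}Q_t\le(1+sM)^T$.

Let $\bar\xi_k^t$ be the expectation of one record in $\mathrm{Iterate}(k,t+1)$, or $0$ if $p_k=0$. Define a deterministic sequence by
$$\bar x_k^0=x^\circ,\qquad\bar x_k^{t+1}=\mathrm{Proj}_{\mathcal B}(\bar x_k^t-\gamma\bar\xi_k^t).$$
The $M$ records are i.i.d. and have norm at most $L$. Their average is within $L/\sqrt M$ of $\bar\xi_k^t$ in expectation. Projection is nonexpansive, so induction gives $\mathbb E\|\mathrm{Iterate}(k,t)-\bar x_k^t\|\le t\gamma L/\sqrt M$. Summing over the slots of the root,
$$\mathbb E\|x^t-\bar x^t[z]\|\le sT\gamma L/\sqrt M=\gamma L.\tag{3}$$

A record at $k$ has the law of block $J$ of $\xi_z(x^t)$, conditioned on $k_J(z)=k$. So for every deterministic array $y=(y_k)$,
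$$\mathbb E\langle\xi_z(x^t),y[z]\rangle=s\sum_kp_k\langle\bar\xi_k^t,y_k\rangle,\qquad s\sum_kp_k\|\bar\xi_k^t\|^2\le L^2.\tag{4}$$
The inequality follows from Jensen's inequality.

Let $u^*$ attain the outer minimum. Write $x^t=(u^t,v^t)$ and $\bar x^t=(\bar u^t,\bar v^t)$, and let a superscript $U$ denote the $U$-part of a vector. Convexity, (3) and (4) give
$$\mathbb Ef_z(x^t)-\mathbb Ef_z(u^*[z],v^t)\le\gamma L^2+s\sum_kp_k\langle\bar\xi_k^{t,U},\bar u_k^t-u_k^*\rangle .$$
By (3), we also have $\mathbb Ef_z(u^*[z],v^t)\le\mathbb Ef_z(u^*[z],\bar v^t[z])+\gamma L^2\le\mathrm{Val}+\gamma L^2$.

Nonexpansiveness of the projection onto $U$ yields the usual gradient descent inequality
$$2\gamma\langle\bar\xi_k^{t,U},\bar u_k^t-u_k^*\rangle\le\|\bar u_k^t-u_k^*\|^2-\|\bar u_k^{t+1}-u_k^*\|^2+\gamma^2\|\bar\xi_k^t\|^2.$$
Multiply it by $sp_k/(2\gamma)$, sum over $k$ and average over $t$. By (4), the result is at most $sL^2/(2\gamma T)+\gamma L^2/2=\gamma L^2$. Therefore $\mathbb EH\le\mathrm{Val}+3\gamma L^2$. The same argument for $-f$, with a maximin point $v^*$, gives $\mathbb EH\ge\mathrm{Val}-3\gamma L^2$. ∎

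### Proofs of Theorems 4.3 and 4.4

For Theorem 4.3, the stated $T$ makes the error in Lemma 4.2 at most $\epsilon/2$. Apply Theorem 4.1 to $H/L$ with accuracy $\epsilon/(2L)$. Since $T\ge s$ and $T\ge L^2/\epsilon^2$, we have $Q^3L^2/\epsilon^2\le\exp(CT\log T)$.

For Theorem 4.4, use Lemma 3.4 with $s=\lceil C/\epsilon\rceil$. Estimate each value to accuracy $1/s$ with failure probability $s^{-C}/4$, and take a union bound. Here $T=O(s^3)$. ∎

## Appendix D: Proofs for Section 5

### Proof of Theorem 5.1

Use the unperturbed laws of Lemma A.1 with $\ell=\lceil2\log_2K\rceil$ and a constant $A$ for which $\nu_0(\{0\})\ge1/2$. Under prior $i\in\{0,1\}$, draw $\Lambda_1,\Lambda_2,\dots$ i.i.d. from $\nu_i$. Each $\Lambda_j$ is either $0$ or at least $1$.

Let $u=1/(CK)$ and reserve a class $\star$. In each group, put a fixed mass on the deterministic label $\star$ so that the expected total mass is $1$. This fixed mass is at least $1/2$ for large $C$, and it is the same under both priors. Since $\Lambda_j\le A\ell^2$, Chebyshev's inequality shows that $u\sum_j\Lambda_j$ and the total masses are within $o(1)$ of their means, in probability.

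**DP.** Use deterministic labels. Each class $j\ne\star$ has mass $u\Lambda_j$ in group 1 and mass $u$ in every other group. Then $F(0)=\mathrm{TV}(q_{\cdot1},q_{\cdot2})/G$. Summing the positive parts of $q_{\cdot2}-q_{\cdot1}$ gives
$$G\,F(0)=\text{const}+u\,\#\{j:\Lambda_j=0\}+o(1),$$
where the constant is the same under both priors.

**EOP.** Form $\lfloor(K-1)/2\rfloor$ pairs of classes other than $\star$. In pair $j$, group 1 has mass $2u$ on the soft label $(1/2,1/2)$ and mass $u\Lambda_j$ on each deterministic label. Every other group has masses $2u\Lambda_j$ and $u$, respectively. The class frequencies agree across groups, so $\rho=1$.

Under exact EOP, the error mass of pair $j$ is the same in all groups. It is at least $u$ in group 1 and at least $u\Lambda_j$ in group 2. The larger bound is attained: use the Bayes rule with fair tie-breaking, and swap the two predictions at a suitable rate in the better groups. Hence
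$$F(0)=u\sum_j\max(1,\Lambda_j)+o(1)=\text{const}+u\,\#\{j:\Lambda_j=0\}+o(1).$$

For both metrics, the priors separate $F(0)$ by a positive constant, with probability tending to $1$. The Poisson data depend on $\Lambda_j$ only through a fixed random splitting of one $\mathrm{Poisson}(t\Lambda_j)$ count, with $t\le2Gn'u$. If $n\le cK/\log K$, Lemma A.2 bounds their TV distance by $K2^{-\ell}\le1/K$. Apply Lemma A.3. ∎

### Proof of Theorem 5.2

Let $d$ be a sufficiently large even integer, and put
$$N=2^d,\qquad m=N^2,\qquad D=\lfloor2^{d/5}\rfloor .$$
Let $d_K$ be the least even $d$ with $D\ge\log K$. We assume $d\le d_K$, so that $m$ is at most a power of $\log K$. We will prove
$$n^*(K,c\,d^{-4})>K\min(1,D/\log K).\tag{5}$$
The theorem follows by taking the largest even $d\le d_K$ with $c\,d^{-4}\ge\epsilon$.

Vectors below are indexed by $(y,v)\in\{0,1\}^d\times\{0,1\}^d$. Norms are normalized, so that $\|x\|_p^p=\frac1m\sum_e|x(e)|^p$.

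**Step 1: Two laws of sign vectors.** For a positive integer $r$, let $h:\{0,1\}^d\to\{0,1\}^d$ be the composition of a uniformly random map into $[r]$ and an independent uniformly random map out of $[r]$. For $r=\infty$, let $h$ be a uniformly random map. With independent uniform signs $\sigma_y$, let $P_r$ be the law of
$$X^0(y,v)=\sigma_y(-1)^{\langle v,h(y)\rangle}.$$

On $j\le D$ distinct points $y$, the first map induces a given partition into $i$ parts with probability $r(r-1)\cdots(r-i+1)/r^j$. Given the partition, $h$ takes independent uniform values on its parts. So the law of any $D$ entries of $X^0$ is a polynomial of degree at most $D$ in $1/r$. Its value at $1/r=0$ is their law under $P_\infty$.

Let $r_0=N/64$. Apply Lemma A.1 with $A=d^4$ and $\ell=D$, moving each node $x\ge A$ to $r_0/\lfloor r_0/x\rfloor$. The relative change is at most $2AD^2/r_0$, which is at most $1/(8(D+1)^2)$ for large $d$. Every node now has the form $r_0/r$. Node $0$ corresponds to $r=\infty$, and node $1$ to $r=r_0$.

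Mix the laws $P_r$ by $\nu_0$ and $\nu_1$ to obtain $P^{\rm no}$ and $P^{\rm yes}$. These agree on every set of $D$ coordinates. They put weight at least $1-Cd^{-4}$ on $P_\infty$ and $P_{r_0}$, respectively.

**Step 2: The Hadamard transform separates them.** Let $W_1,\dots,W_d$ apply the orthogonal $4\times4$ Hadamard matrix to successive pairs of index bits, starting with the bits of $y$. Each row and column of $W_i$ has four nonzero entries, all equal to $\pm1/2$. Put $X^i=W_iX^{i-1}$.

Given $h$, each entry of $X^i$ is a linear combination of the signs $\sigma_y$. While the bits of $y$ are being transformed, its conditional variance is $1$. After $j$ bits of $v$ have also been transformed, the entry with second index $v$ equals
$$\sqrt{2^j/N}\sum_{y:\ h(y)\text{ agrees with }v\text{ on these }j\text{ bits}}\pm\sigma_y .$$
The number of terms has second moment at most $N2^{-j}+N^2(2^{-j}/r+2^{-2j})$. So the conditional variance has second moment at most $2+N/r$. The fourth moment of a sum of independent weighted signs is at most three times its squared variance. Hence
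$$\mathbb E_{P_r}\|X^i\|_4^4\le3(2+N/r)\qquad\text{for all }i.\tag{6}$$

Orthogonality gives $\|X^d\|_2=1$. Under $P_{r_0}$, an entry of $X^d$ vanishes unless $v$ is in the range of $h$. So at most a $1/64$ fraction of the entries are nonzero. Cauchy–Schwarz under $P_{r_0}$, and Hölder's inequality with (6) under $P_\infty$, give
$$\|X^d\|_1\le\tfrac18\ \text{ under }P_{r_0},\qquad\mathbb E_{P_\infty}\|X^d\|_1\ge6^{-1/2}>\tfrac25.\tag{7}$$

**Step 3: A linear system that detects the difference.** From now on, $\nu_0,\nu_1$ denote the unperturbed laws of Lemma A.1 with
$$\ell=2d+1+\lceil2(\log_2K)/D\rceil$$
and an absolute constant $A=A_0$ for which $\nu_0(\{0\})\ge1-80^{-2}$.

Given $X^0$, draw two *switches* $\Lambda_e^+,\Lambda_e^-$ for each index $e$, all independently. The switch whose sign is $X^0(e)$ has law $\nu_1$, and the other has law $\nu_0$. Call $e$ *clean* if the latter equals $0$.

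Let $B=C_0d$, where $C_0\ge1$ is chosen in Step 5. The constants in (8) and (9) below do not depend on $C_0$. For variables $x^0,\dots,x^d,z^0,\dots,z^d\in[-B,B]^m$, consider the coordinatewise system
$$\pm x^0\le2\Lambda^\pm-1,\qquad\pm x^0\le1,\qquad\pm2(x^i-W_ix^{i-1})\le0,$$
$$\pm x^d-z^0\le0,\qquad4(\bar W_iz^{i-1}-z^i)\le0,\qquad z^d\le\tfrac18,$$
where $1\le i\le d$ and $\bar W_i$ averages over the two bits on which $W_i$ acts. Each left side is a sum of at most eight terms of the form $\pm$variable, counted with repetition. Each variable occurs in a bounded number of terms.

Let $\mathrm{vio}$ be the least possible sum of the violations of these inequalities, divided by $m$. The zero assignment shows that $0\le\mathrm{vio}\le2$. We claim that
$$\mathbb E^{\rm yes}\mathrm{vio}\le\frac{Cd}{B^3}+\frac C{d^4},\qquad\mathbb E^{\rm no}\mathrm{vio}\ge\frac c{Bd}.\tag{8}$$

For the first bound, let $x^i$ be $X^i$ clipped to $[-B,B]$. Put $z^0=|x^d|$ and $z^i=\bar W_iz^{i-1}$. The switch inequalities hold because $\nu_1$ is supported on $[1,\infty)$. Every entry of $z^d$ equals $\|x^d\|_1$. So under $P_{r_0}$, by (7), only the inequalities involving $W_i$ can fail. Their violation is at most $C\sum_i\|x^i-X^i\|_1$, whose expectation is at most $Cd/B^3$ by (6). The other components of $P^{\rm yes}$ contribute at most $Cd^{-4}$.

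For the second bound, fix a minimizing assignment. Let $\tilde X$ equal $X^0$ at clean indices, and the projection of $x^0$ onto $[-1,1]$ elsewhere. Then $\|\tilde X-X^0\|_2\le2\sqrt\chi$, where $\chi$ is the fraction of unclean indices.

Put $E^0=x^0-\tilde X$ and $E^i=x^i-W_ix^{i-1}$. These vectors have entries bounded by $3B$ in absolute value, and $\sum_i\|E^i\|_1\le\mathrm{vio}$. Orthogonality and Cauchy–Schwarz give
$$\|x^d-X^d\|_2\le2\sqrt\chi+\sum_{i=0}^d\|E^i\|_2\le2\sqrt\chi+\sqrt{3B(d+1)\,\mathrm{vio}}.$$
Each $\bar W_i$ preserves the mean of a vector, so the last three families of inequalities give $\|x^d\|_1\le\frac18+\mathrm{vio}$. Take expectations under $P_\infty$. By (7) and Jensen's inequality,
$$\tfrac25\le\tfrac18+\tfrac1{40}+\mathbb E\,\mathrm{vio}+\sqrt{3B(d+1)\,\mathbb E\,\mathrm{vio}}.$$
Since $P^{\rm no}$ puts weight at least $1/2$ on $P_\infty$, this proves (8).

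**Step 4: Encoding the system by demographic parity.** Take $J$ independent copies of the random system, which we call *blocks*. Let $o\ge2$ be an absolute bound on the number of occurrences of a variable. Give each variable a ring of $2o$ classes, alternately positive and negative. Assign to each occurrence of the variable its own class of the matching sign. Reserve one more class $\star$, and take
$$J=\Big\lfloor\frac{K-1}{2o(2d+2)m}\Big\rfloor .$$

A *cell* is a set $S$ of at most nine classes. Individuals in cell $S$ have the soft label
$$\eta_k=\frac{\mathbb I(k\in S)}9+\frac{1-|S|/9}K .$$
With $u=1/(C_1K)$, the groups are as follows.

- In groups 1 and 2, the cells are the pairs of the two perfect matchings of each ring, one matching per group. Each has mass $2u$. Groups $4,\dots,G$ are copies of group 1.
- In group 3, an inequality with $j$ terms and right side $\zeta$ has a cell consisting of its $j$ classes and $\star$. Its mass is $u(j+\zeta/B)\ge0$. Each unassigned ring class forms a cell with $\star$, of mass $2u$.
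- Every group also has the cell $\{\star\}$, with a fixed mass that makes the expected total mass $1$.

The switches have a common bounded mean. So the last mass is the same under both priors, and it is at least $1/2$ when $C_1$ is large. Only group 3 has a random total mass, which we call $Z$. Normalization changes its cell masses by $|Z-1|$ in total.

Let $e_a$ be the probability that a classifier predicts outside the individual's cell in group $a$. Let $e^*$ be the minimum of $\sum_ae_a$ under exact DP. Then
$$F(0)=\frac89+\frac{e^*}{9G}+O(1/K).$$
Put $\mathcal V=\frac{um}B\sum_{\rm blocks}\mathrm{vio}$. We claim that
$$c\,(\mathcal V-|Z-1|)\le e^*\le\mathcal V+|Z-1|.\tag{9}$$

An assignment of the variables defines *nominal masses*. A variable with value $x$ gives mass $u(1+x/B)$ to each of its positive classes and $u(1-x/B)$ to each of its negative classes. The remaining mass goes to $\star$. In an inequality's cell, the nominal mass of the ring classes minus the unnormalized cell mass equals $u/B$ times the left side minus the right side.

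For the upper bound, use the nominal masses of minimizing assignments as the common prediction law. Every group other than 3 realizes this law with $e_a=0$. In group 3, let each cell supply its ring classes as far as its mass allows, and predict $\star$ otherwise. The total shortfall is at most $\mathcal V+|Z-1|$. Fill it by redirecting predictions from $\star$.

For the lower bound, let $p$ be the common prediction law of a fair classifier. For each variable, let $\varepsilon$ be the sum of $|p(S)-2u|$ over the $2o$ adjacent pairs $S$ of its ring. A prediction outside the individual's cell leaves one pair and enters at most one other. So these $\varepsilon$ sum to at most $2(e_1+e_2)$.

Fix a positive class $k$ of the ring, and define the variable's value $x$ by $u(1+x/B)=\min(2u,p_k)$. Walking around the ring shows that $p$ is within $2\varepsilon$ of the nominal mass on each of its classes. In group 3, each ring class belongs to exactly one cell. Hence
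$$\sum_S\big(p(S\setminus\{\star\})-\text{normalized mass of }S\big)_+\le e_3 .$$
It follows that $\mathcal V\le e_3+|Z-1|+8o(e_1+e_2)$. This proves (9).

**Step 5: The fair Bayes errors differ.** By (8),
$$\frac{\mathbb E^{\rm yes}\mathcal V}{\mathbb E^{\rm no}\mathcal V}\le\frac C{C_0^2}+\frac{CC_0}{d^2}.$$
Choose $C_0$, and then the lower limit on $d$, so that this ratio is at most half the constant $c$ in (9). Since $umJ\asymp1/d$, the bound (8) also gives $\mathbb E^{\rm no}\mathcal V\ge c\,d^{-4}$.

The blocks are independent, so $\mathcal V$ has standard deviation $O(J^{-1/2})$. Given the sign vectors, the switches are independent, have a common mean, and are at most $A_0\ell^2$. So $Z$ has mean $1$ and standard deviation $O(\ell^2/\sqrt K)$. Uniformly over $d\le d_K$, both deviations are at most $K^{-1/2}$ times a power of $\log K$, and hence are $o(d^{-4})$. By (9) and Chebyshev's inequality, the priors separate $F(0)$ by $c\,d^{-4}$ with probability tending to $1$.

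**Step 6: The data do not reveal the difference.** In the Poisson data, only the cells of switch inequalities have random intensities. The count in such a cell is a Poisson variable with fixed mean, plus an independent $\mathrm{Poisson}(t\Lambda)$ variable with $t=2n'u/B$.

Let $n=\lfloor K\min(1,D/\log K)\rfloor$. Then $\ell n/K\le2d+5$. Since $B\ge d$, a large enough $C_1$ gives $t\le1/(11A_0\ell)$. By Lemma A.2, the laws of the count under $\nu_0$ and $\nu_1$ are within $2^{-\ell}$ in TV. We can therefore write them as
$$(1-2^{-\ell})\Pi+2^{-\ell}\Pi_0\qquad\text{and}\qquad(1-2^{-\ell})\Pi+2^{-\ell}\Pi_1$$
with a common law $\Pi$.

Call a switch *active* if it uses the second component. The active set is independent of $X^0$. If at most $D$ of a block's $2m$ switches are active, its counts depend on at most $D$ entries of $X^0$. By Step 1, they then have the same law under both priors. The TV distance for one block is thus at most
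$$(2m\,2^{-\ell})^{D}\le K^{-2},$$
by the choice of $\ell$. Over all $J\le K$ blocks it is at most $1/K$. Lemma A.3 now gives (5). ∎
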